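# Arithmetic Limits of Markov Sampling for the Asymptotic Sample Error of Fisher Linear Discriminant

Claude

*Autonomous unpublished manuscript*

***Abstract*— Markov sampling has been proposed as a way to make the Fisher linear discriminant (FLD) generalize better than it does with independent and identically distributed (i.i.d.) samples. We determine how far this can go for the least-squares form of FLD on a data set of $N$ points in dimension $h$. If a uniformly ergodic Markov chain (u.e.M.c.) draws $m$ samples from the data distribution, the expected sample error is $(C+o(1))/m$. We study the smallest $C$ among chains with mixing time at most $\tau$. The chain may be nonreversible, carry auxiliary state, and depend on the data. For equally weighted points, the answer is $\delta_\tau^2/\tau$, up to factors depending on $N$ in the value and in $\tau$. Here $\delta_\tau$ is the least distance between a sum of $\tau$ scores (normalized loss gradients) and a sum of $\tau+1$ scores. For almost every such two-class data set with $N\ge h+2$, this is $\tau^{1-2(N-1)/h+o(1)}$ as $\tau\to\infty$. Relative to the largest squared score, the worst case over data sets is of order $\min\{1,h/\tau\}$. As the pseudo-spectral gap tends to zero, we obtain the sharp constant. For almost all weights, we also show that the limiting covariances of the sampling frequencies form exactly the Ryshkov polyhedron of lattice packing theory.**

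***Index Terms*— Fisher linear discriminant (FLD), geometry of numbers, lower bound, Markov sampling, uniformly ergodic Markov chain.**

## I. Introduction

Learning theory usually treats dependence among training samples as a cost. For example, Zou *et al.* [1] bounded the excess error of FLD with u.e.M.c. samples by replacing the sample size $m$ with an effective number of observations of order $\sqrt m$. Paulin [2] proved concentration inequalities that lose a factor proportional to the mixing time. Nagaraj *et al.* [3] showed that least squares must lose such a factor for the worst chains. Ziemann *et al.* [4] obtained bounds whose leading term is governed by the long-run variance of the process at hand.

Zou *et al.* also raised the opposite possibility. They designed a chain on a given finite data set, and found experimentally that it trains FLD better than i.i.d. sampling. Neither upper bounds nor worst-case lower bounds tell us how large such an advantage can be. That requires a lower bound for the *best* chain.

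Related questions have been studied for Monte Carlo methods. Green and Han [5] observed that fast convergence and small asymptotic variance are competing goals. For reversible chains, the spectral theorem limits the variance reduction to a factor of the order of the mixing time. Sun *et al.* [6] showed how breaking reversibility reduces the variance further. Chen *et al.* [7] minimized the average asymptotic variance with no constraint on mixing. Brown *et al.* [8] gave a lower bound without reversibility, in terms of holding probabilities, which vanishes for chains that always move. The closest result in spirit comes from statistical physics. Aizenman *et al.* [9] proved that bounded fluctuations of particle counts in one dimension force a periodic component. That theorem is qualitative and gives no tradeoff with a mixing rate.

In this paper, we find the tradeoff between mixing and the asymptotic sample error of FLD, and show that it is arithmetic. For equally weighted data, it is governed by approximate integer relations among the scores (Theorem 1). This yields an exact exponent for almost every two-class data set with $N\ge h+2$ (Theorem 2). On the hardest data sets, no chain gains a fixed percentage over i.i.d. sampling until its mixing time is comparable to the dimension (Theorem 3). For slowly mixing chains, we obtain sharp constants in terms of the pseudo-spectral gap (Theorem 4).

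Our results concern the least-squares sample error analyzed in [1], as $m\to\infty$ with the chain fixed. They do not concern misclassification rates. The chains that attain our bounds use auxiliary state and knowledge of the whole data set, and the lower bounds allow both.

Section II fixes the notation, and Section III states the bounds. Section IV gives two sampling algorithms and an example. Section V concludes. The proofs are in the appendices.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for the $i$th unit vector.

### A. Uniformly Ergodic Markov Chains

*Definition 1:* A Markov chain $\{W_t\}_{t\ge0}$ on a Polish space, with kernel $P$ and stationary law $\mu$, is uniformly ergodic if, for some $\gamma<\infty$ and $\rho_1<1$,

$$\sup_\omega\|P^n(\omega,\cdot)-\mu\|_{TV}\le\gamma\rho_1^n,\qquad n\ge1.\tag{1}$$

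Its mixing time $t_{\rm mix}(P)$ is the least $n\ge1$ for which the left side is at most $1/4$.

All chains are started from $\mu$. Let $\lambda_n$ be the norm of $P^n$ on the mean-zero functions in $L^2(\mu)$. The pseudo-spectral gap is $\kappa(P)=\sup_{n\ge1}(1-\lambda_n^2)/n$. By [2, Proposition 3.4], every u.e.M.c. satisfies

$$\kappa(P)\ge\frac1{2t_{\rm mix}(P)}.\tag{2}$$

### B. Fisher Linear Discriminant

A data set $S$ consists of $N\ge2$ points $(x_i,y_i)\in\mathbb R^h\times\{-1,1\}$ with positive weights $p=(p_i)$ summing to one. We assume that $H=\sum_ip_ix_ix_i^T$ is invertible. Let $w_*$ minimize $\mathcal E(w)=\sum_ip_i(y_i-w^Tx_i)^2$, and fix $a>|w_*|$. Given sampled indices $J_1,\dots,J_m$, we follow [1, eq. (6)] and take FLD in its least-squares form

$$w_{\mathbf z}\in\arg\min_{|w|\le a}\frac1m\sum_{t=1}^m(y_{J_t}-w^Tx_{J_t})^2.\tag{3}$$

For centered inputs, least squares gives Fisher's direction [1, Lemma 1]. We assume centering only where stated.

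The *scores* are the vectors

$$g_i=(y_i-w_*^Tx_i)H^{-1/2}x_i.$$

Let $G$ be the $h\times N$ matrix with these columns. The normal equations give $Gp=0$. Set

$$V=\sum_ip_i|g_i|^2,\qquad R=\max_i|g_i|,\qquad L=\max_ix_i^TH^{-1}x_i.$$

### C. Markov Samplers

*Definition 2:* A *sampler* is a u.e.M.c. together with a measurable map $J$ from its states to $\{1,\dots,N\}$. It outputs $J_t=J(W_t)$, and it is *unbiased* if $J_t$ has law $p$. Its *error constant* is

$$C(P)=\liminf_{m\to\infty}\ m\,\mathrm E\big[\mathcal E(w_{\mathbf z})-\mathcal E(w_*)\big].$$

We denote by $C(S,\tau)$ the infimum of $C(P)$ over unbiased samplers with $t_{\rm mix}(P)\le\tau$, where $\tau$ is a positive integer.

By Lemma 2 in Appendix A, the lower limit is a limit for unbiased samplers, and i.i.d. sampling has error constant $V$. Thus $m$ Markov samples are asymptotically worth $mV/C(P)$ independent ones.

## III. Bounds of Generalization Ability

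A mixing chain forgets whether it has made $n$ steps or $n+1$. If its accumulated scores fluctuate very little, then some sum of $n$ scores must be close to some sum of $n+1$ scores. This leads to the following quantity.

Let $\mathcal S_n$ be the set of all sums of $n$ scores, with repetitions allowed and $\mathcal S_0=\{0\}$. Define

$$\delta_n=\operatorname{dist}(\mathcal S_n,\mathcal S_{n+1})=\min\big\{|Gc|:\ c\in\mathbb Z^N,\ \mathbf 1^Tc=1,\ \|c\|_1\le2n+1\big\}.\tag{4}$$

The two expressions agree because the vectors $c$ in (4) are exactly the differences of two count vectors with totals $n+1$ and $n$.

***Theorem 1:*** (i) For every data set and every $\tau$,

$$C(S,\tau)\ge\frac{\delta_\tau^2}{24\tau}.$$

Every sampler with $t_{\rm mix}(P)\le\tau$, unbiased or not, has $C(P)\ge\delta_\tau^2/(24L^2\tau)$.

(ii) Suppose that the weights are equal and $\tau\ge21N^2$. Set $\tau'=\lfloor\tau/(21N^2)\rfloor-1$. Then some unbiased sampler with $t_{\rm mix}(P)\le\tau$ has

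$$C(P)\le\frac{7N^2\delta_{\tau'}^2}{\tau}.$$

The proof is in Appendix B. If the weights are equal and the inputs are rational, then $H^{1/2}G$ is a rational matrix. The vectors $Gc$ then form a discrete set, so $\delta_n$ is eventually constant. Hence Theorem 1 has the following consequence.

***Corollary 1:*** Suppose that the weights are equal. A sampler with $C(P)=0$ exists if and only if $Gc=0$ for some $c\in\mathbb Z^N$ with $\mathbf 1^Tc=1$. If there is no such $c$ and the inputs are rational, then $C(S,\tau)=\Theta(1/\tau)$ as $\tau\to\infty$.

Typical real inputs fall between these two cases.

***Theorem 2:*** Let $N\ge h+2$, let the weights be equal, and fix labels that are not all the same. For Lebesgue almost all inputs $(x_1,\dots,x_N)$, and also for almost all centered inputs,

$$C(S,\tau)=\tau^{\,1-2(N-1)/h+o(1)}\qquad(\tau\to\infty).$$

The same formula holds if the infimum defining $C(S,\tau)$ includes biased samplers.

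The proof is in Appendix B.

*Remark 1:* For a reversible unbiased sampler, $\kappa(P)=1-\lambda_1^2$. The spectral theorem and (2) then give

$$C(P)\ge V\,\frac{1-\lambda_1}{1+\lambda_1}\ge\frac{V}{8t_{\rm mix}(P)}.$$

Theorem 2 therefore shows that the best nonreversible samplers beat all reversible unbiased ones by a power of the mixing time.

We next turn to bounds that do not depend on $N$. Call $S$ a *simplex data set* if $N=h+1$, the weights are equal, $\sum_ix_i=0$, and $\sum_iy_i\ne0$.

***Theorem 3:*** (i) For every data set and every $\tau$,

$$C(S,\tau)\le\min\{V,\ 28hR^2/\tau\}.$$

(ii) Every simplex data set has $V=R^2>0$ and

$$C(S,\tau)\ge\frac{R^2}{84}\min\Big\{1,\frac h\tau\Big\}.$$

On these data sets, $C(S,\tau)/V\to1$ uniformly as $\tau/h\to0$, and every biased sampler has $C(P)=\infty$.

To obtain sharp constants, we measure mixing by the pseudo-spectral gap. Let $C_{\rm gap}(S,\kappa)$ be the infimum of $C(P)$ over unbiased samplers with $\kappa(P)\ge\kappa$. Define

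$$\Sigma(P)=\lim_{m\to\infty}\frac1m\operatorname{Cov}\Big(\sum_{t=1}^m\mathbf e_{J_t}\Big).$$

A matrix is a *limit covariance* for $p$ if it is the limit of $4\pi^2\Sigma(P_j)/\kappa_j$ for some positive $\kappa_j\to0$ and unbiased samplers with $\kappa(P_j)\ge\kappa_j$. Finally, set

$$\mathcal R=\big\{\Sigma\succeq0:\ \Sigma\mathbf 1=0,\ \ k^T\Sigma k\ge1\text{ for all nonconstant }k\in\mathbb Z^N\big\}.$$

***Theorem 4:*** (i) Every element of $\mathcal R$ is a limit covariance for $p$. If $k^Tp\notin\mathbb Z$ for all nonconstant $k\in\mathbb Z^N$, as holds for almost every $p$, then there are no other limit covariances.

(ii) For every data set,

$$\limsup_{\kappa\to0}\frac{C_{\rm gap}(S,\kappa)}{\kappa}\le\frac{(h+1)^2}{4\pi^2h}R^2.$$

For every simplex data set, the limit exists and equality holds.

Theorems 3 and 4 are proved in Appendix C.

*Remark 2:* Deleting the last row and column identifies $\mathcal R$ with the Ryshkov polyhedron in dimension $N-1$ [10]. Its vertices are Voronoi's perfect forms, and its points of least determinant describe the densest lattice sphere packings. Thus, for almost every $p$, finding the limit covariance of least generalized variance is exactly the lattice packing problem.

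## IV. Markov Sampling Algorithms and an Example

### A. Markov Sampling Algorithms

The first algorithm gives the upper bounds in Theorems 1–3. It outputs blocks whose scores nearly cancel, and it mixes because the block lengths are random.

---

**Algorithm 1** Balanced Block Sampling

*Input:* An integer $n\ge1$ and, for each $\ell\in\{n,\dots,3n-1\}$, the law of a nonnegative integer vector $c^{(\ell)}$ with total $\ell$ and mean $\ell p$.

*Step 1:* Draw $\ell$ uniformly from $\{n,\dots,3n-1\}$, and then draw $c^{(\ell)}$.

*Step 2:* Output a block containing $c^{(\ell)}_i$ copies of each index $i$, in increasing order.

*Step 3:* Return to Step 1 with fresh randomness.

---

The second algorithm gives the upper bounds in Theorem 4. Each data point has a clock that runs at a slightly random speed, and the points are output in the order in which their clocks tick. This is a noisy, discrete-time version of the billiard sequences in [11]. Let $\mathbb T=\{\vartheta\in(\mathbb R/\mathbb Z)^N:\sum_i\vartheta_i=0\}$.

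---

**Algorithm 2** Noisy Clock Sampling

*Input:* I.i.d. vectors $\xi_t\in(0,1)^N$ with total one and mean $p$.

*Step 1:* Choose $Y_{-N}\in\mathbb R^N$ with total $-N$, uniformly distributed on $\mathbb T$ modulo $\mathbb Z^N$ and independent of the $\xi_t$. For $t>-N$, set $Y_t=Y_{t-1}+\xi_t$.

*Step 2:* Index $i$ *ticks* at time $t$ if $\lfloor Y_{t,i}\rfloor>\lfloor Y_{t-1,i}\rfloor$. Put $n_t=\sum_i\lfloor Y_{t,i}\rfloor$. Give the ticks at time $t$ the numbers $n_{t-1}+1,\dots,n_t$, in increasing order of index.

*Step 3:* At time $t\ge0$, output the index of tick number $t-N+1$.

---

### B. An Example

Take $h=1$ and three equally weighted points with inputs $(1,\alpha,1+\alpha)$ and labels $(1,1,-1)$. Then $w_*=0$, and the scores are proportional to $(1,\alpha,-1-\alpha)$.

1. If $\alpha=1$, these three numbers are congruent to $1$ modulo $3$. So is every integer combination of them with total one. Corollary 1 gives $C(S,\tau)=\Theta(\tau^{-1})$.
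2. If $\alpha=\sqrt2$, then $|u+v\sqrt2|\ge1/(|u|+|v|\sqrt2)$ for integers $(u,v)\ne(0,0)$. Thus (9) below holds with $\epsilon=0$, and Step 3 of that proof gives $C(S,\tau)=\Theta(\tau^{-3})$.
3. If $\alpha=2$, then $c=(2,-1,0)^T$ satisfies $Gc=0$. Hence $C(S,\tau)=0$ for all large $\tau$.

### C. Discussion

The third case shows that no positive lower bound can depend only on $V$ and the mixing time. Some arithmetic information about the data is necessary.

For a fixed preliminary model, the samples accepted by the algorithm of [1] form a sampler in the sense of Definition 2, generally a biased one. Our statements about biased samplers therefore apply to that sequence. In particular, changing the stationary law cannot improve the exponent in Theorem 2.

## V. Conclusion

We have bounded from both sides the best asymptotic least-squares sample error that Markov sampling can give FLD at a prescribed mixing time. For equally weighted data, approximate integer relations among the scores decide the answer. On the hardest data sets, a fixed relative improvement requires a mixing time of at least the order of the dimension.

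Two questions remain open. One is to describe all limit covariances when $p$ satisfies integer relations. The other is to find the tradeoff for chains with no auxiliary state, to which our lower bounds apply but our constructions do not.

## Appendix A

This appendix collects the tools. We begin with the standard martingale decomposition [12].

***Lemma 1:*** Let $F$ be a bounded vector-valued function of a u.e.M.c., and put $\phi=\sum_{n\ge1}(P^nF-\mu F)$. Then $\phi$ is bounded, and

$$M_n=\sum_{t=1}^n\big(F(W_t)-\mu F\big)+\phi(W_n)-\phi(W_0)\tag{5}$$

is a martingale with bounded increments. With $\sigma^2(F)=\mathrm E|M_1|^2$,

$$\mathrm E|M_n|^2=n\sigma^2(F),\qquad\frac1n\mathrm E\Big|\sum_{t=1}^n(F(W_t)-\mu F)\Big|^2\to\sigma^2(F).$$

For fixed $\epsilon>0$, the probability that $|n^{-1}\sum_{t=1}^nF(W_t)-\mu F|>\epsilon$ is exponentially small in $n$.

*Proof:* The series converges uniformly by (1). The identity $P(F-\mu F+\phi)=\phi$ gives the martingale property. The increments are stationary and orthogonal, which gives the second moments. The last claim follows from Azuma's inequality in each coordinate. ∎

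We write $g$ for the function $\omega\mapsto g_{J(\omega)}$.

***Lemma 2:*** For an unbiased sampler, the limit defining $C(P)$ exists, and

$$C(P)=\sigma^2(g)=\operatorname{tr}\big(G\Sigma(P)G^T\big).$$

For an arbitrary sampler, $C(P)=\infty$ if $\mu g\ne0$, and $C(P)\ge\sigma^2(g)/L^2$ if $\mu g=0$.

*Proof:* Put

$$u=H^{1/2}(w_{\mathbf z}-w_*),\quad\bar g=\frac1m\sum_{t=1}^mg_{J_t},\quad A=\frac1m\sum_{t=1}^mH^{-1/2}x_{J_t}x_{J_t}^TH^{-1/2}.$$

The sample error equals $|u|^2$. Both $u$ and $\bar g$ are bounded uniformly in $m$. There is $b_0>0$ such that $|H^{1/2}(w-w_*)|<b_0$ implies $|w|<a$. Whenever $|w_{\mathbf z}|<a$, the normal equations for (3) read $Au=\bar g$.

Suppose that the sampler is unbiased, and fix a small $\epsilon>0$. Outside an event of exponentially small probability, $\|A-I\|\le\epsilon$ and $|\bar g|\le\epsilon$. The unconstrained minimizer is then unique and feasible, and

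$$\frac{|\bar g|}{1+\epsilon}\le|u|\le\frac{|\bar g|}{1-\epsilon}.$$

Lemma 1 gives the first claim on letting $m\to\infty$ and then $\epsilon\to0$.

In general $\|A\|\le L$, so $|u|\ge\min\{b_0,|\bar g|/L\}$. The remaining claims follow because $\bar g$ concentrates exponentially around $\mu g$. ∎

The next lemma is a quantitative counterpart of the theorem of [9]. The idea of exponentiating a counting function to obtain a rotating phase comes from that line of work.

***Lemma 3:*** Let $F$ be a bounded integer-valued function of a u.e.M.c., with mean $\theta\notin\mathbb Z$. Write $\sigma^2=\sigma^2(F)$, and let $0<\kappa\le\kappa(P)$. Then

$$\sigma^2\ge\frac1{\pi^2}\Big(\frac4\kappa+\frac1{|\sin\pi\theta|}\Big)^{-1}.\tag{6}$$

If $0<\theta<1$, then for every $0<\epsilon<1/4$ we also have

$$\sigma^2\ge\frac{\theta(1-\theta-4\epsilon)}{1+\pi^2\theta/(\kappa\epsilon^2)}.\tag{7}$$

*Proof:* Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$, $\Psi=\chi(\phi)$, and $b=|\mu\Psi|$.

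*Step 1:* Since $F$ is integer valued, (5) gives $\Psi(W_n)=\chi(n\theta)\Psi(W_0)\chi(M_n)$. Hence

$$P^n\Psi=\chi(n\theta)\,\Psi\,\zeta_n,\qquad\zeta_n(\omega)=\mathrm E[\chi(M_n)\mid W_0=\omega].$$

Because $\mathrm E[M_n\mid W_0]=0$, Taylor's formula gives $|\zeta_n-1|\le2\pi^2\mathrm E[M_n^2\mid W_0]$. Integrating the inequality $1-|\zeta_n|^2\le2|\zeta_n-1|$, we get

$$1-\|P^n\Psi\|_{L^2(\mu)}^2\le4\pi^2n\sigma^2.$$

On the other hand, $\|P^n\Psi\|_{L^2(\mu)}^2\le b^2+\lambda_n^2(1-b^2)$. Dividing by $n$ and taking the supremum gives

$$\kappa(1-b^2)\le4\pi^2\sigma^2.\tag{8}$$

*Step 2:* Integrating the identity for $P\Psi$ gives

$$(1-\chi(\theta))\,\mu\Psi=\chi(\theta)\,\mu\big(\Psi(\zeta_1-1)\big).$$

Thus $b|\sin\pi\theta|\le\pi^2\sigma^2$. Substituting this and (8) into $1\le(1-b^2)+b$ proves (6).

*Step 3:* Let $\psi(x)=\operatorname{dist}(x,\mathbb Z)^2$. We have $\phi(W_1)\equiv\phi(W_0)+\theta+M_1$ modulo one. Measuring distance from the integer nearest to $\phi(W_0)+\theta$, and using stationarity, we obtain

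$$\sigma^2\ge\mu\big(\psi(\phi)-\psi(\phi+\theta)\big).$$

This remains true if a constant is added to $\phi$. Choose the constant so that $\mu\Psi=b\,\chi(1/2+\epsilon)$. Let $\beta$ be the probability that the fractional part of $\phi$ lies outside $[1/2,1/2+2\epsilon]$. Since $1-\cos2\pi x\ge8\psi(x)$, Markov's inequality and (8) give

$$\beta\le\frac{1-b}{8\epsilon^2}\le\frac{\pi^2\sigma^2}{2\kappa\epsilon^2}.$$

For $x$ in that interval,

$$\psi(x)-\psi(x+\theta)\ge(1-x)^2-(1-x-\theta)^2\ge\theta(1-\theta-4\epsilon).$$

Elsewhere the difference is at least $-\theta$, since $\psi$ is 1-Lipschitz. Therefore $\sigma^2\ge\theta(1-\theta-4\epsilon-2\beta)$. Inserting the bound on $\beta$ and rearranging proves (7). ∎

***Lemma 4:*** Let $\tau\ge21$ and $n=\lfloor\tau/21\rfloor$. Suppose that $\mathrm E|Gc^{(\ell)}|^2\le\Delta$ for $n\le\ell<3n$. Then Algorithm 1 is an unbiased sampler with $t_{\rm mix}(P)\le\tau$ and $C(P)\le28\Delta/\tau$.

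*Proof: Step 1:* The state is the remaining part of the current block, and $J$ is its first entry. Let $\nu_s$ be the subprobability law of a fresh block with its first $s$ entries deleted, restricted to the event $\ell>s$. Then $\nu_sP=\nu_{s+1}+\Pr(\ell=s+1)\nu_0$. Hence

$$\mu=\frac1{\mathrm E\ell}\sum_{s=0}^{3n-2}\nu_s,\qquad\mathrm E\ell=\frac{4n-1}2,$$

is stationary. Under $\mu$, the output has law $\mathrm Ec^{(\ell)}/\mathrm E\ell=p$.

*Step 2:* From a given state, the first fresh block starts at a time $T\le3n-1$. Let $u_j$ be the probability that a block starts at time $T+j$. Then $u_0=1$ and

$$u_j=\frac1{2n}\sum_{\ell=n}^{3n-1}u_{j-\ell}\qquad(j\ge1),$$

where terms with negative index are zero. For $n\le j<3n$, this gives $u_j\ge1/(2n)$. For $3n\le j<4n$, the sum contains $u_n,\dots,u_{2n-1}$, so $u_j\ge1/(4n)$. By induction, $u_j\ge1/(4n)$ for all $j\ge n$. Therefore

$$P^{7n}(\omega,\cdot)=\sum_{s=0}^{3n-2}u_{7n-T-s}\,\nu_s\ge\frac{4n-1}{8n}\,\mu\ge\frac38\,\mu.$$

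The chain is thus uniformly ergodic. Since $(5/8)^3<1/4$, its mixing time is at most $21n\le\tau$.

*Step 3:* Consider the process that adds the total score of each block at the time when the block starts. It is a martingale, because $Gp=0$. It differs from $\sum_tg_{J_t}$ by a bounded amount. Blocks start at rate $1/\mathrm E\ell$, so

$$\sigma^2(g)\le\frac{2\Delta}{4n-1}\le\frac{28\Delta}\tau,$$

where we used $4n-1\ge3(n+1)/2>\tau/14$. Lemma 2 completes the proof. ∎

***Lemma 5:*** Let $\Sigma\in\mathcal R$. For all sufficiently small $\kappa>0$, there is an unbiased sampler with $\kappa(P)\ge\kappa$ and $\Sigma(P)=(1+o(1))\kappa\Sigma/(4\pi^2)$ as $\kappa\to0$.

*Proof:* The matrix $\Sigma$ is positive definite on $\mathbf 1^\perp$. Otherwise $\{v\in\mathbf 1^\perp:v^T\Sigma v<1\}$ would have infinite volume. By Minkowski's convex body theorem, it would then contain the projection of a nonconstant integer vector, contradicting $\Sigma\in\mathcal R$.

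Let the $\eta_t$ be independent and uniform on the centered ellipsoid in $\mathbf 1^\perp$ that gives covariance $\Sigma$. Run Algorithm 2 with $\xi_t=p+\epsilon\eta_t$ for a small $\epsilon>0$.

*Step 1:* The process $\Theta_t=Y_t\bmod\mathbb Z^N$ is a stationary random walk on $\mathbb T$. The number $t-n_t$ is the sum of the fractional parts of $Y_t$. It is therefore a function of $\Theta_t$, and $t-N+1\le n_t\le t$.

It follows that tick number $t-N+1$ occurs at one of the times $t-N+1,\dots,t$. An index ticks exactly when its fractional part decreases. Hence $J_t$ is a fixed function of the Markov chain

$$W_t=(\Theta_{t-N},\dots,\Theta_t).$$

The ticks output at times $1,\dots,m$ and the ticks occurring at those times differ in at most $2N$ elements. Thus $\sum_{t=1}^m(\mathbf e_{J_t}-\xi_t)$ is bounded uniformly in $m$. This shows that the output has law $p$ and that $\Sigma(P)=\epsilon^2\Sigma$.

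*Step 2:* The characters $\chi(k^T\vartheta)$, for $k\in\mathbb Z^N/\mathbb Z\mathbf 1$, form an orthonormal eigenbasis for the walk. The eigenvalues have moduli $|\hat\eta(\epsilon k)|$, where $\hat\eta(v)=\mathrm E\chi(v^T\eta_1)$. As $v^T\Sigma v\to0$,

$$|\hat\eta(v)|=1-(2\pi^2+o(1))\,v^T\Sigma v.$$

Since $\eta_1$ has a density on $\mathbf 1^\perp$, the modulus $|\hat\eta(v)|$ is bounded away from one whenever $v^T\Sigma v$ is bounded away from zero. As $\Sigma\in\mathcal R$, we conclude that

$$r:=\sup_{k\text{ nonconstant}}|\hat\eta(\epsilon k)|\le1-(2\pi^2-o(1))\epsilon^2.$$

*Step 3:* One step of the walk has a bounded density on $\mathbb T$. By Plancherel's identity, its distance from the uniform law after $n$ steps is $O(r^n)$ for fixed $\epsilon$, uniformly in the starting point.

For $n\ge N$, the window $W_n$ is obtained from $\Theta_{n-N}$ by a fixed Markov kernel. Hence $\{W_t\}$ is uniformly ergodic and $\lambda_n\le r^{n-N}$. Taking $n=\lceil1/\epsilon\rceil$ gives

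$$\kappa(P)\ge\frac{1-r^{2(n-N)}}n\ge(4\pi^2-o(1))\epsilon^2.$$

A choice $\epsilon^2=(1+o(1))\kappa/(4\pi^2)$ now proves the lemma. ∎

## Appendix B

***Proof of Theorem 1:*** (i) By Lemma 2, it suffices to prove $\sigma^2(g)\ge\delta_\tau^2/(24\tau)$ for every sampler with $\mu g=0$ and $t_{\rm mix}(P)\le\tau$.

Apply Lemma 1 to $g$. Write $\sigma^2=\sigma^2(g)$ and $D_n=\phi(W_0)-\phi(W_n)$. By (5), $D_n+M_n\in\mathcal S_n$. The function

$$f(v)=\min\{\delta_\tau,\operatorname{dist}(v,\mathcal S_\tau)\}$$

is 1-Lipschitz, vanishes on $\mathcal S_\tau$, and equals $\delta_\tau$ on $\mathcal S_{\tau+1}$. Since $\mathrm E|M_n|\le\sigma\sqrt n$,

$$\mathrm Ef(D_\tau)\le\sigma\sqrt\tau,\qquad\mathrm Ef(D_{\tau+1})\ge\delta_\tau-\sigma\sqrt{\tau+1}.$$

The laws of $(W_0,W_\tau)$ and $(W_0,W_{\tau+1})$ are both within $1/4$ of $\mu\otimes\mu$ in total variation. As $0\le f\le\delta_\tau$, the two expectations differ by at most $\delta_\tau/2$. Therefore

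$$\delta_\tau/2\le\sigma\big(\sqrt\tau+\sqrt{\tau+1}\big)\le\sigma\sqrt{6\tau},$$

which is the required bound.

(ii) Let $c$ attain $\delta_{\tau'}$ in (4), so that $|c_i|\le\tau'+1$. Put $n=\lfloor\tau/21\rfloor\ge N^2(\tau'+1)$. For $\ell\ge n$, write $\ell=qN+j$ with $0\le j<N$, and set

$$c^{(\ell)}=\begin{cases}q\mathbf 1+jc&\text{with probability }1-j/N,\\(q+1)\mathbf 1-(N-j)c&\text{with probability }j/N.\end{cases}$$

Both vectors have total $\ell$. Both are nonnegative, because $q\ge N(\tau'+1)$. The mean is $\ell\mathbf 1/N$. Since $G\mathbf 1=0$,

$$\mathrm E|Gc^{(\ell)}|^2=j(N-j)\delta_{\tau'}^2\le N^2\delta_{\tau'}^2/4.$$

Lemma 4 completes the proof. ∎

***Proof of Theorem 2:*** Put $d=N-1$ and $\nu=d/h-1>0$. By Theorem 1, both claims follow once we show that $\delta_n=n^{-\nu+o(1)}$. Steps 1 and 3 are the classical metric and transference arguments of Diophantine approximation [13]. Let $\Lambda=\mathbb Z^N\cap\mathbf 1^\perp$, a lattice of rank $d$.

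*Step 1:* Let $\mathcal M$ be the space of $h\times N$ matrices $B$ with $B\mathbf 1=0$. Fix $\epsilon>0$ and a bounded subset of $\mathcal M$. For nonzero $v\in\Lambda$, the matrices in this subset with $|Bv|\le|v|^{-\nu-\epsilon}$ have measure

$$O\big(|v|^{-h(\nu+1+\epsilon)}\big)=O\big(|v|^{-d-h\epsilon}\big).$$

This is summable over $\Lambda\setminus\{0\}$. Also, each set $\{B:Bv=0\}$ is null. By the Borel–Cantelli lemma, almost every $B\in\mathcal M$ satisfies

$$\inf_{v\in\Lambda\setminus\{0\}}|v|^{\nu+\epsilon}|Bv|>0\tag{9}$$

for every $\epsilon>0$.

*Step 2:* We transfer (9) to the scores. Let $X$ be the $h\times N$ matrix of inputs, and let $\Phi(X)=H^{1/2}G\in\mathcal M$. The map $\Phi$ is rational, and its columns are $(y_i-w_*^Tx_i)x_i$. The centered inputs are exactly the matrices $X\in\mathcal M$.

Choose $X_0$ with orthonormal rows, each of which is supported on one class and has total zero. This is possible because $h\le N-2$. At $X_0$ we have $w_*=0$, and $\sum_iy_ix_ix_i^T$ is diagonal with diagonal entries $\pm1$.

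The derivative of $\Phi$ at $X_0$ in a direction $\dot X\in\mathcal M$ has columns $y_i\dot x_i-x_ix_i^T\dot w_*$. Suppose that these all vanish. Multiplying by $y_i$ and summing gives $(\sum_iy_ix_ix_i^T)\dot w_*=0$. Thus $\dot w_*=0$, and then $\dot X=0$. Hence the derivative maps $\mathcal M$ onto $\mathcal M$.

A nonzero rational function vanishes only on a null set. Therefore $\Phi$ is a submersion almost everywhere, both on the space of all inputs and on the space of centered inputs. Preimages of null sets under a submersion are null. In either space, then, (9) holds with $B=\Phi(X)$ for almost every $X$. Since $H$ is invertible, it also holds with $B=G$.

*Step 3:* Fix such a data set. Implied constants below may depend on it and on $\epsilon$. If $c$ is admissible in (4), then $v=Nc-\mathbf 1$ is a nonzero element of $\Lambda$ with $|v|=O(n)$ and $Gv=NGc$. Thus (9) gives $\delta_n=\Omega(n^{-\nu-\epsilon})$.

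For the reverse bound, take $T\ge1$ and consider the convex body

$$K_T=\{v\in\mathbf 1^\perp:\ |v|\le T,\ |Gv|\le T^{-\nu}\}.$$

The kernel of $G$ in $\mathbf 1^\perp$ has dimension at least $d-h$. So $K_T$ has volume $\Omega(T^{d-h}T^{-\nu h})=\Omega(1)$.

Let $s_1\le\dots\le s_d$ be the successive minima of $K_T$ with respect to $\Lambda$. If $s\le1$ and $sK_T$ contains a nonzero $v\in\Lambda$, then (9) gives $sT^{-\nu}\ge|Gv|=\Omega(T^{-\nu-\epsilon})$. Hence $s_1=\Omega(T^{-\epsilon})$. Minkowski's second theorem states that

$$s_1\cdots s_d\operatorname{vol}(K_T)\le2^d\det\Lambda,$$

so $s_d=O(T^{d\epsilon})$.

Expand $\mathbf e_1-\mathbf 1/N$ in $d$ independent lattice vectors from $s_dK_T$, and round the coefficients to the nearest integers. This gives $v\in\Lambda$ such that $c=\mathbf e_1-v$ satisfies $c-\mathbf 1/N\in(d/2)s_dK_T$. The integer vector $c$ has total one, and

$$\|c\|_1=O(T^{1+d\epsilon}),\qquad|Gc|=O(T^{-\nu+d\epsilon}).$$

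Take $T$ to be a small constant multiple of $n^{1/(1+d\epsilon)}$. Since $\epsilon$ is arbitrary, we obtain $\delta_n\le n^{-\nu+o(1)}$. ∎

## Appendix C

***Proof of Theorem 3:*** (i) I.i.d. sampling gives $C(S,\tau)\le V\le R^2$, which settles the case $\tau<21$. For $\tau\ge21$, we use the vertex rounding that underlies the balanced sampling of Deville and Tillé [14]. The polytope

$$\{v\in\mathbb R^N:\ \lfloor\ell p_i\rfloor\le v_i\le\lfloor\ell p_i\rfloor+1\text{ for all }i,\ \ \mathbf 1^Tv=\ell,\ \ Gv=0\}$$

contains $\ell p$. Hence there is a random vertex $v$ with mean $\ell p$. A vertex has at most $h+1$ noninteger coordinates, so its fractional parts sum to an integer $s\le h$.

Form $c^{(\ell)}$ by adding to $\lfloor v\rfloor$ the counts of $s$ independent indices, drawn with probabilities proportional to these fractional parts. Given $v$, the vector $c^{(\ell)}$ has mean $v$, so $Gc^{(\ell)}$ has mean zero and total variance at most $sR^2$. Lemma 4 therefore applies with $\Delta=hR^2$.

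(ii) For a simplex data set, the rows of $H^{-1/2}X$ are orthogonal, have squared length $N$, and span $\mathbf 1^\perp$. The residual vector of $w_*$ is therefore $\bar y\mathbf 1$, where $\bar y=N^{-1}\sum_iy_i\ne0$. It follows that

$$G^TG=\bar y^2(NI-\mathbf 1\mathbf 1^T),\qquad V=R^2=h\bar y^2.$$

The kernel of $G$ is spanned by $\mathbf 1$. Thus every biased sampler has $\mu g\ne0$, and Lemma 2 gives $C(P)=\infty$.

For an unbiased sampler, let $F_i$ be the indicator of $J=i$, which has mean $1/N$. Since $\Sigma(P)\mathbf 1=0$, Lemma 2 gives

$$C(P)=R^2\,\frac Nh\sum_{i=1}^N\sigma^2(F_i).\tag{10}$$

By (6) and $\sin(\pi/N)\ge2/N$, if $\kappa(P)\ge\kappa$, then

$$C(P)\ge\frac{R^2N^2}{\pi^2h}\Big(\frac4\kappa+\frac N2\Big)^{-1}.\tag{11}$$

When $t_{\rm mix}(P)\le\tau$, (2) allows us to take $\kappa=1/(2\tau)$. Then

$$C(P)\ge\frac{R^2N}{\pi^2(8\tau+N/2)}\ge\frac{R^2}{8.5\,\pi^2}\min\Big\{1,\frac N\tau\Big\}\ge\frac{R^2}{84}\min\Big\{1,\frac h\tau\Big\}.$$

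Finally, let $\tau/h\to0$, which forces $N\to\infty$. Apply (7) with $\theta=1/N$, $\kappa=1/(2\tau)$, and $\epsilon=(\tau/N)^{1/3}$. It gives $\sigma^2(F_i)\ge(1-o(1))/N$, uniformly over samplers. By (10), $C(S,\tau)\ge(1-o(1))V$. Part (i) gives the matching upper bound. ∎

***Proof of Theorem 4:*** (i) The first claim is Lemma 5. For the second, fix a nonconstant $k\in\mathbb Z^N$. The function $F(\omega)=k_{J(\omega)}$ is integer valued, with mean $k^Tp\notin\mathbb Z$ and $\sigma^2(F)=k^T\Sigma(P_j)k$. By (6),

$$\frac{4\pi^2}{\kappa_j}\,k^T\Sigma(P_j)k\ge\Big(1+\frac{\kappa_j}{4|\sin\pi k^Tp|}\Big)^{-1}\longrightarrow1.$$

Every $\Sigma(P_j)$ is positive semidefinite and annihilates $\mathbf 1$. Hence every limit covariance lies in $\mathcal R$.

(ii) For simplex data sets, the lower bound follows from (11). For the upper bound, we may assume $G\ne0$. By Lemmas 2 and 5, it suffices to find $\Sigma\in\mathcal R$ with $\operatorname{tr}(G\Sigma G^T)\le(h+1)^2R^2/h$.

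The affine hull of the scores has some dimension $r$ with $1\le r\le h$. Choose a set $\mathcal I$ of $r+1$ indices whose scores are affinely independent. Define the symmetric matrix $\Sigma_0$ by

$$v^T\Sigma_0v=\frac1r\sum_{i<j,\ i,j\in\mathcal I}(v_i-v_j)^2.$$

If an integer vector $k$ is nonconstant on $\mathcal I$, at least $r$ of these pairs differ, so $k^T\Sigma_0k\ge1$. Moreover,

$$\operatorname{tr}(G\Sigma_0G^T)=\frac1r\sum_{i<j,\ i,j\in\mathcal I}|g_i-g_j|^2\le\frac{(r+1)^2}rR^2\le\frac{(h+1)^2}hR^2.$$

Let $\Pi$ be the orthogonal projector onto $\ker G\cap\mathbf 1^\perp$. If $\Pi v=0$, then $v_i$ is an affine function of $g_i$. If also $\Sigma_0v=0$, that function is constant on $\mathcal I$, and hence on all the scores. Thus $\Sigma_0+\Pi$ is positive definite on $\mathbf 1^\perp$.

Nonconstant integer vectors are at distance at least $1/\sqrt2$ from $\mathbb R\mathbf 1$. So there is $b_1>0$ with $k^T(\Sigma_0+\Pi)k\ge b_1$ for all of them. Set $\Sigma=\Sigma_0+\Pi/b_1$. If $k$ is nonconstant on $\mathcal I$, then $k^T\Sigma k\ge k^T\Sigma_0k\ge1$. If $k$ is constant on $\mathcal I$ but not everywhere, then $k^T\Sigma_0k=0$, so $k^T\Pi k\ge b_1$ and again $k^T\Sigma k\ge1$.

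Hence $\Sigma\in\mathcal R$. Since $G\Pi=0$, we have $G\Sigma G^T=G\Sigma_0G^T$, which completes the proof. ∎

## References

[1] B. Zou, L. Li, Z. Xu, T. Luo, and Y. Y. Tang, "Generalization performance of Fisher linear discriminant based on Markov sampling," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, no. 2, pp. 288–300, 2013.

[2] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015; corrected version, arXiv:1212.2015.

[3] D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli, "Least squares regression with Markovian data: Fundamental limits and algorithms," in *Advances in Neural Information Processing Systems*, 2020.

[4] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, "The noise level in linear regression with dependent data," in *Advances in Neural Information Processing Systems*, 2023.

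[5] P. J. Green and X.-L. Han, "Metropolis methods, Gaussian proposals and antithetic variables," in *Stochastic Models, Statistical Methods, and Algorithms in Image Analysis*. Springer, 1992.

[6] Y. Sun, F. Gomez, and J. Schmidhuber, "Improving the asymptotic performance of Markov chain Monte-Carlo by inserting vortices," arXiv:1209.6048.

[7] T.-L. Chen, W.-K. Chen, C.-R. Hwang, and H.-M. Pai, "On the optimal transition matrix for Markov chain Monte Carlo sampling," *SIAM J. Control Optim.*, vol. 50, no. 5, pp. 2743–2762, 2012.

[8] A. Brown, J. S. Rosenthal, and Q. Zhou, "Markov chain CLTs: Resolving open problems," arXiv:2609.07819, 2026.

[9] M. Aizenman, S. Goldstein, and J. L. Lebowitz, "Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems," *J. Stat. Phys.*, vol. 103, pp. 601–618, 2001.

[10] A. Schürmann, *Computational Geometry of Positive Definite Quadratic Forms*. Amer. Math. Soc., 2009.

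[11] P. Arnoux, C. Mauduit, I. Shiokawa, and J. Tamura, "Complexity of sequences defined by billiard in the cube," *Bull. Soc. Math. France*, vol. 122, pp. 1–12, 1994.

[12] M. I. Gordin and B. A. Lifšic, "The central limit theorem for stationary Markov processes," *Soviet Math. Dokl.*, vol. 19, pp. 392–394, 1978.

[13] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge Univ. Press, 1957.

[14] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, vol. 91, no. 4, pp. 893–912, 2004.
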